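# How Much Bias Can a Strengthened-IV Design Remove? Isoperimetric Bounds, Identification, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched studies often strengthen an instrumental variable (IV) by discarding subjects and pairing the rest so that their doses differ widely. When the IV is confounded, this can increase or decrease the bias. In this article, we ask how small the bias can be made, and by which design. We allow an unmeasured confounder to move each subject's dose a bounded distance in an arbitrary way. First, we show that the least worst-case bias is governed by an isoperimetric constant computed from doses and treatments alone. Under a mild condition on noncompliance, the treatment effect is identified exactly when this constant vanishes. Second, we derive the exact limiting bias ratio of two designs when the confounder moves doses only slightly. With a normal dose, a probit first stage and a compliance rate of 0.21, no design removes more than 2% of the worst-case bias. Third, we find the minimax estimation error, up to constants, for every dose distribution in every dimension and at every sample size. For one continuous IV with a monotone first stage, an outcome-blind matching algorithm attains it. In that case the bias can be removed, however large the bound on the displacement, if and only if the dose has unbounded mean residual life.

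## 1 Introduction

### 1.1 Strengthening an IV in matched observational studies

A near/far match pairs subjects who have similar covariates and different doses of an encouragement. Baiocchi et al. (2010) used it to study delivery at a high-level neonatal intensive care unit (NICU), with excess travel time as the dose. They also proposed giving up part of the sample to widen the dose differences. In the version of that study reported by Heng et al. (2019), discarding half of the mothers raises the compliance rate from 0.21 to 0.42. One motive is that strong IVs resist hidden bias better than weak ones (Bound et al., 1995; Small and Rosenbaum, 2008; Ertefaie et al., 2018).

Heng et al. (2019) showed that this reasoning need not carry over to a strengthened IV, because subjects with very different doses may also differ greatly in a confounder. They derived the asymptotic oracle bias (AOB) of a design and gave examples in which strengthening raises it and lowers it. Their comparison requires the regression of the confounder on the dose, which is unknown. It also leaves open how good the *best* design is.

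### 1.2 Earlier work on invalid IVs and extreme doses

Sensitivity analyses for an IV commonly restrict assignment probabilities or distances between outcome distributions (Chen et al., 2024; Diegert et al., 2026; Olivas-Martinez and Tchetgen Tchetgen, 2026). We instead restrict how far a dose is moved. Infinitesimal restrictions of transport type are studied by Bartl et al. (2021) and Namkoong (2026).

The idea that extreme observations can escape selection or confounding goes back to identification at infinity (Chamberlain, 1986; Heckman, 1990). Heavy tails are used for causal discovery by Gnecco et al. (2021). Closest to Section 5.2 below, Bodik and Thams (2026) use them to remove confounding, including with invalid instruments. We do not claim that idea. Our contribution is a necessary and sufficient condition, with matching error bounds, for an arbitrary dose distribution. A heavy tail is one way to meet the condition.

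The proofs use Strassen's (1965) coupling theorem. The boundary measure that we use, and its coarea formula, appear in adversarial classification (Bungert et al., 2023). Pairing a linear estimator with a two-point lower bound through convex duality follows Donoho (1994).

### 1.3 A less biased design has a thinner boundary

We have three objectives. Section 3 shows that the attainable bias depends on how many subjects lie near the boundary between the encouraged and unencouraged doses, relative to the strength of that split. Section 4 accounts for sample size and compares designs with all possible estimators. Section 5 gives an optimal matching algorithm for one continuous IV and determines when it is consistent. Proofs are in the Supplementary Material.

## 2 Review and setup: the bias of a matched IV design

### 2.1 The asymptotic oracle bias

We work within one stratum of exactly matched covariates; see Remark 2 for several strata. There are $N$ i.i.d. subjects, each with a dose $Z\in\mathbb R^d$, a binary treatment $D$ and an outcome $R$. Taking $d>1$ allows several IVs. Let $\nu$ be the law of $Z$. Let $p(z)=P(D=1\mid Z=z)$, assumed not almost surely constant, and let $\bar p=E[D]$. We use the outcome model of Heng et al. (2019), with a bounded confounder:
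$$
R=\alpha+\beta D+\delta U+\varepsilon,\qquad 0\le U\le1. \tag{1}
$$
Here $\varepsilon$ has mean zero and is independent of $(Z,U)$. The treatment may depend on $U$ and $\varepsilon$. We scale the outcome so that $|\delta|\le1$ and $\operatorname{Var}(\varepsilon)\le1$.

Consider a matching algorithm that uses only doses and independent random numbers. In large samples it is summarized by the dose distributions of its two arms. Let $a(z)$ be the difference of their densities with respect to $\nu$, so that $E[a(Z)]=0$. We call $a$ a *design* if its compliance rate $\iota(a)=E[a(Z)D]$ is nonzero. The bias formula of Heng et al. (2019) for the Wald estimator then reads
$$
\operatorname{AOB}(a)=\delta\,E[a(Z)U]/\iota(a). \tag{2}
$$
Up to a scale factor, which does not affect (2), any bounded design can be implemented by retaining subjects with probability proportional to $|a(Z)|$ and pairing opposite signs.

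### 2.2 A sensitivity model on the dose scale

Fix a norm on $\mathbb R^d$ and a sensitivity parameter $\gamma>0$.

**Definition 1 (A displaced IV).** The IV is *$\gamma$-displaced* if, possibly on a larger probability space, there is a variable $V$ independent of $U$ with $\|Z-V\|\le\gamma/2$. Let $\mathcal P_\gamma$ be the set of populations that have the given $(\nu,p)$, satisfy (1), and have a $\gamma$-displaced IV.

In the NICU study, this says that a mother's unmeasured risk changes her excess travel time by at most $\gamma/2$ minutes. The change may depend on both $U$ and $V$. The model includes the additive dose model $Z=\gamma U+e$ of Heng et al. (2019, Remark 1), with any distribution for the independent error $e$. It describes the population before matching, as they require of a sensitivity model.

We study the worst-case bias of a design and its smallest possible value:
$$
B_\gamma(a)=\sup_{\mathcal P_\gamma}|\operatorname{AOB}(a)|,\qquad B_\gamma=\inf_a B_\gamma(a).
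$$
Some lower bounds involve $\eta=\max\{\operatorname{ess\,inf}p,\ 1-\operatorname{ess\,sup}p\}$. It is positive if some fixed share of subjects is treated at every dose, or untreated at every dose.

## 3 What is the least bias that a design can have?

### 3.1 An isoperimetric bound

For a closed set $A$ of doses, the *split design* $\mathcal M_A$ pairs subjects in $A$ with subjects outside $A$, discarding the surplus of the larger group at random. Let $A^\gamma$ be the set of points at distance at most $\gamma$ from $A$. Define
$$
\Phi(A)=\nu(A^\gamma\setminus A),\qquad c(A)=\operatorname{Cov}(1_A(Z),D),\qquad h_\gamma=\inf_{A:\,c(A)\ne0}\frac{\Phi(A)}{|c(A)|}.
$$
Thus $\Phi(A)$ is the share of subjects in a layer around $A$. The constant $h_\gamma$ is a ratio of Cheeger's (1970) type, with covariance in place of volume. It involves neither $U$ nor $R$.

**Theorem 1 (The least bias and identification).**

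(a) The worst-case bias of $\mathcal M_A$ is at most $\Phi(A)/|c(A)|$, and
$$
\frac{h_\gamma}{4(1+h_\gamma)}\le B_\gamma\le h_\gamma .
$$
There is a single population in $\mathcal P_\gamma$, with binary $U$, in which *every* design has AOB equal to the lower bound.

(b) If $h_\gamma=0$, the law of $(Z,D,R)$ determines $\beta$ in $\mathcal P_\gamma$. If $h_\gamma>0$ and $\eta>0$, there are two populations in $\mathcal P_\gamma$ with the same law of $(Z,D,R)$ whose effects differ by $\eta\min(h_\gamma,1)/36$. In one of them the IV is valid.

The upper bound holds because the confounder can move subjects across the boundary of $A$ only from nearby. The lower bound reverses this reasoning. If no useful split has a thin boundary, subjects can be moved throughout the dose space until $E[U\mid Z]$ is an affine function of $p(Z)$. Any gain in compliance then brings an exactly proportional imbalance in $U$.

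**Example 1 (Aggregating binary IVs).** Heng et al. (2019) note that several binary IVs can be combined by requiring subjects to be multiply encouraged. Let $Z$ be uniform on $\{0,1\}^d$ with $d\ge3$ odd. Use the $\ell_1$ norm and $\gamma=2$, which lets the confounder override one IV for each subject.

Take $V$ uniform and $U$ an independent fair coin. Put $Z=V$, except that $Z_1=U$ whenever $V_2=\dots=V_d$. Then $Z$ is still uniform. All fully encouraged subjects have $U=1$, and all fully unencouraged subjects have $U=0$. The design comparing these groups therefore has worst-case bias at least 1.

In contrast, the majority set $A$ has $\Phi(A)\le2/\sqrt d$. If its compliance rate is $\iota$, then $c(A)=\iota/4$, and its worst-case bias is at most $8/(|\iota|\sqrt d)$.

**Remark 1.** The layer also gives an exact sensitivity analysis for a prespecified $A$. By drawing $V$ from its conditional law given $(Z,U)$, we may take it independent of $(U,\varepsilon)$. Then $1\{V\in A^{\gamma/2}\}$ is independent of $R-\beta D$. It equals 1 when $Z\in A$ and 0 when $Z\notin A^\gamma$. Maximizing a two-sample permutation p-value over the labels of the subjects in the layer thus gives a valid test in finite samples.

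**Remark 2.** With finitely many exactly matched strata, and $V$ independent of $U$ within each, Theorem 1(a) holds with the smallest of the stratum-specific constants $h_\gamma$. For the upper bound, use the best stratum. For the lower bound, use the construction in S.2 with the same $\theta$ in every stratum.

### 3.2 Comparing designs: the exact bias ratio for small displacements

For a scalar dose, write $F$ for its distribution function and $c(t)=c([t,\infty))$. The next result shows that the factor $1/4$ in Theorem 1 cannot be improved.

**Theorem 2 (First-order worst-case bias).** Let $d=1$ and let $\nu$ have a uniformly continuous density $f$. If the design $a$ has a bounded, uniformly continuous derivative, then
$$
\lim_{\gamma\to0}\frac{B_\gamma(a)}{\gamma}=\frac{E|a'(Z)|}{4|\iota(a)|}.
$$
Over all designs,
$$
\lim_{\gamma\to0}\frac{B_\gamma}{\gamma}=\frac14\inf_{t:\,c(t)\ne0}\frac{f(t)}{|c(t)|}.
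$$

The limiting ratio of the worst-case biases of two such designs therefore contains no sensitivity parameter. As a benchmark, the unstrengthened design pairs subjects without regard to dose and has $a=4F-2$. For monotone $p$, its compliance rate has absolute value $\iota_0=E|p(Z)-p(Z')|$, where $Z'$ is an independent copy of $Z$. Its worst-case bias is asymptotically $\gamma\int f^2/\iota_0$.

**Example 2 (A normal dose).** Let $Z$ and $W$ be independent standard normals and $D=1\{\varrho Z+\sqrt{1-\varrho^2}\,W>0\}$, with $0<\varrho<1$. For $t\ge0$,
$$
\frac{c(t)}{f(t)}=\frac{\int_t^\infty\{p(z)-1/2\}f(z)\,dz}{\int_t^\infty zf(z)\,dz}.
$$
This decreases in $t$, because $\{p(z)-1/2\}/z$ decreases on $z>0$. By symmetry, the infimum in Theorem 2 is attained at the median. The normal orthant formula gives $c(0)=\arcsin(\varrho)/(2\pi)$ and $\iota_0=(2/\pi)\arcsin(\varrho/\sqrt2)$. The limiting bias ratio of the best design to the unstrengthened design is
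$$
\frac{\sqrt2\,\arcsin(\varrho/\sqrt2)}{\arcsin\varrho}.
$$
It is never below $1/\sqrt2$ and tends to 1 as the IV becomes weak. At $\iota_0=0.21$ it is $0.980$. Strengthening can raise this compliance rate almost to 1, yet no design removes more than 2% of the worst-case bias.

## 4 Bias versus sample size: the minimax error

A thin boundary may be available only where there are few subjects. To quantify this trade-off, we also allow nested splits to be pooled. A *nested weight* is a function $w=\sum_{j=1}^Jw_j1_{A_j}$, with $w_j>0$ and closed sets $A_1\subset\dots\subset A_J$. Its Wald estimator is the sample covariance of $w(Z)$ with $R$, divided by the sample covariance of $w(Z)$ with $D$. Define
$$
\rho(w)=\frac{\max\big\{\sum_jw_j\Phi(A_j),\ \operatorname{sd}(w(Z))/\sqrt N\big\}}{|\operatorname{Cov}(w(Z),D)|},
$$
$$
\rho_N^*=1\wedge\inf_w\rho(w),\qquad \rho_N=1\wedge\inf_A\rho(1_A).
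$$
For $w=1_A$, the first term of $\rho$ is the bias bound of Theorem 1. The second is within a factor $\sqrt2$ of the inverse square root of the effective sample size of Heng et al. (2019), that is, the number of pairs times the squared compliance rate.

**Theorem 3 (The minimax error for any dose distribution).**

(a) For each $\xi>0$ there is a constant $C_\xi$, depending only on $\xi$, with the following property. If $\rho(w)\le1/C_\xi$, the Wald estimator with weight $w$ satisfies
$$
\sup_{\mathcal P_\gamma}P\big(|\hat\beta-\beta|>C_\xi\,\rho(w)\big)\le\xi .
$$
The same holds for the matched design $\mathcal M_A$, with $\rho(1_A)$ in place of $\rho(w)$.

(b) Every estimator $\tilde\beta$, even one that knows $(\nu,p,\gamma)$, satisfies
$$
\sup_{\mathcal P_\gamma}P\left(|\tilde\beta-\beta|\ge\frac{\eta}{72}\max\left\{\rho_N^*,\ \frac{\rho_N}{\sqrt{\log(e+N\rho_N^2)}}\right\}\right)\ge\frac38 .
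$$

When $\rho_N^*$ is small and $\eta>0$, the minimax error is therefore of order $\rho_N^*$. A single matched split comes within the square root of a logarithm of it. These statements need no smoothness, monotonicity or tail condition.

## 5 One continuous IV: an optimal matching algorithm

In this section $d=1$, $F$ is continuous and $p$ is monotone. The logarithm then disappears, and the split can be chosen from the observed doses.

### 5.1 The algorithm and its error

**Algorithm 1.**

1. For each $k\le N/2$, take the $k$ largest doses. Let $K\ge k$ count the subjects whose dose is at least the smallest of these minus $\gamma$. Give this group the score $\max\{1-k/K,\ k^{-1/2}\}$.
2. Score the $k$ smallest doses in the same way, replacing $Z$ by $-Z$.
3. Select the group with the least score. Pair its members with distinct subjects drawn at random from the rest, and compute the Wald estimator $\hat\beta$.

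The matching uses neither treatments nor outcomes. Let $b(t)=F(t+\gamma)-F(t)$ and $m(t)=\min\{F(t),1-F(t+\gamma)\}$, and put
$$
r_N=1\wedge\inf_{t:\,m(t)>0}\max\left\{\frac{b(t)}{b(t)+m(t)},\ \frac1{\sqrt{Nm(t)}}\right\}.
$$

**Theorem 4 (Optimality of Algorithm 1).** For each $\xi>0$ there is a constant $C_\xi$, depending only on $\xi$, such that whenever $r_N\le\iota_0/C_\xi$,
$$
\sup_{\mathcal P_\gamma}P\big(|\hat\beta-\beta|>C_\xi\,r_N/\iota_0\big)\le\xi .
$$
Conversely, every estimator satisfies $\sup_{\mathcal P_\gamma}P(|\tilde\beta-\beta|\ge\eta r_N/72)\ge3/8$.

### 5.2 When can the bias be removed entirely?

Say that $Z$ has *unbounded mean residual life* if $E[Z-t\mid Z>t]$ is infinite or unbounded for $t$ above a median, or if this is true of $-Z$.

**Theorem 5 (Consistency with an invalid IV).** Suppose $\eta>0$. The effect $\beta$ is identified in $\mathcal P_\gamma$ for every $\gamma$ if and only if $Z$ has unbounded mean residual life. In that case, run Algorithm 1 with $\gamma$ replaced by the largest integer $j\ge1$ whose least score is at most $1/j$, taking $j=1$ if there is none. The resulting estimator is consistent in every $\mathcal P_\gamma$.

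Table 1 lists the rates for several dose distributions.

**Table 1.** Order of the minimax error, for fixed $\gamma$ and fixed monotone $p$ with $\eta>0$.

| Dose distribution | Minimax error |
|---|---|
| Pareto, $P(Z>t)=t^{-\kappa}$ | $N^{-1/(\kappa+2)}$ |
| Standard lognormal | $\exp\{-(1+o(1))\sqrt{2\log N}\}$ |
| Weibull, $P(Z>t)=e^{-t^\kappa}$, $\kappa<1$ | $(\log N)^{1-1/\kappa}$ |
| Log-concave density, such as normal or exponential | No consistent estimator |

## 6 Discussion: implications and practical advice

The compliance rate alone does not measure a design's protection against a confounder that moves doses. We suggest reporting, alongside it, the share of subjects within a plausible displacement of the boundary between the two arms. Theorem 1 combines these two numbers into a bias bound. Up to constants, no other design or estimator improves on the best such bound.

The dose distribution also indicates whether discarding subjects is worthwhile. In Example 2, it buys almost no protection. With a long tail, a gap in the doses, or many IVs acting together, the gain can be large. When only one tail is long, the comparison arm can consist of ordinary subjects, as in Algorithm 1.

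Our results have limitations. They assume a constant treatment effect, a bounded confounder and exact covariate matching. They concern the worst case, so a particular confounder may be treated more kindly. Apart from Theorem 2, we have not optimized constants. The rates in Table 1 are slow, and for a bounded dose such as travel time, the finite-sample quantity $r_N$ is more informative than Theorem 5.

# Supplementary Material: Proofs

Expectations of functions of the dose are taken under $\nu$. We often use the bound $|c(A)|\le\nu(A)\{1-\nu(A)\}$.

## S.1: Three lemmas

**Lemma 1.** In $\mathcal P_\gamma$, every closed set $A$ satisfies $|\operatorname{Cov}(U,1_A(Z))|\le\Phi(A)$.

*Proof.* The event $H=\{V\in A^{\gamma/2}\}$ is independent of $U$, and $\{Z\in A\}\subset H\subset\{Z\in A^\gamma\}$. Hence
$$
|\operatorname{Cov}(U,1_A(Z))|=\big|E[(U-EU)(1_H-1_A(Z))]\big|\le\Phi(A).\qquad\square
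$$

We use the following form of Strassen's (1965, Theorem 11) result. Probability measures $\nu_+,\nu_-$ on $\mathbb R^d$ have a coupling with $\|Z_+-Z_-\|\le\gamma$ if $\nu_+(A)\le\nu_-(A^\gamma)$ for every closed $A$. When $d=1$, closed half-lines suffice. They give $F_\pm(t)\le F_\mp(t+\gamma)$ for all $t$, so the quantile functions differ by at most $\gamma$.

**Lemma 2.** Let $|g|\le2$, $Eg=0$ and $\rho>0$. Suppose that
$$
\rho\int_Ag\,d\nu\le\Phi(A) \tag{3}
$$
for all closed $A$, or for all closed half-lines if $d=1$. Put $\theta=\rho/(2+2\rho)$. Then there are $Z_\pm$ with laws $\nu_\pm=(1\pm\theta g)\nu$ and $\|Z_+-Z_-\|\le\gamma$.

*Proof.* Both are probability measures because $\theta<1/2$. Moreover,
$$
\nu_-(A^\gamma)-\nu_+(A)=\nu_-(A^\gamma\setminus A)-2\theta\int_Ag\,d\nu\ge(1-2\theta-2\theta/\rho)\Phi(A)=0.\qquad\square
$$

**Lemma 3.** Let $\eta>0$ and $0<\rho\le1$. Let $|\psi|\le1$ and $E\psi=0$, and suppose that $g=p-\bar p-\psi$ satisfies the hypothesis of Lemma 2. For $0<\Delta\le\eta\rho/36$, there are $P_0,P_1\in\mathcal P_\gamma$ whose effects differ by $\Delta$, with $Z$ independent of $U$ under $P_0$, such that:

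(i) if $\psi=0$, their laws of $(Z,D,R)$ coincide;

(ii) if $81N\Delta^2E\psi^2/\eta\le1/8$, every estimator errs by at least $\Delta/2$ with probability at least $3/8$ under one of them.

*Proof.* Take $\theta\ge\rho/4$ and $Z_\pm$ from Lemma 2. We may assume $p\le1-\eta$. Otherwise replace $D$ by $1-D$, change the signs of $\psi$ and $g$, and exchange $Z_+$ and $Z_-$.

Let $q$ be the symmetric triangular density on $[1/3,1]$, which is 9-Lipschitz. Put $q_\Delta(u)=q(u+\Delta)-q(u)$. This function is supported in $[0,1]$, integrates to zero and satisfies $|q_\Delta|\le9\Delta\le\eta/4$.

In both populations take $Z\sim\nu$, $\alpha=0$, $\delta=1$ and $\varepsilon=0$. Under $P_j$, $j=0,1$, give $(D,R)$ the following density on $\{0,1\}\times[0,1]$, conditional on $Z=z$:
$$
(1,y)\mapsto p(z)q(y),\qquad (0,y)\mapsto\eta+\{1-\eta-p(z)\}q(y)-j\,\psi(z)q_\Delta(y).
$$
These are nonnegative and give $P_j(D=1\mid Z)=p(Z)$. Set $\beta=j\Delta$ and $U=R-j\Delta D$, which lies in $[0,1]$.

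Under $P_0$, the conditional density of $U$ is $\eta+(1-\eta)q$. So $U$ is independent of $Z$, and we take $V=Z$.

Under $P_1$, the conditional density of $U$ is $\varphi(u)+g(z)q_\Delta(u)$, where
$$
\varphi(u)=\eta+(1-\eta-\bar p)q(u)+\bar p\,q(u+\Delta)\ge\eta .
$$
Thus $Z$ given $U=u$ has law $\{1+\vartheta(u)g\}\nu$, where $\vartheta=q_\Delta/\varphi$ satisfies $|\vartheta|\le\rho/4\le\theta$. To realize this joint law, draw $(Z_+,Z_-)$ independently of $U$. Set $Z=Z_+$ with probability $\{1+\vartheta(U)/\theta\}/2$, and $Z=Z_-$ otherwise. Then $V=(Z_++Z_-)/2$ meets Definition 1. Drawing $D$ from its conditional law given $(Z,U)$ shows that $P_1\in\mathcal P_\gamma$.

Claim (i) is immediate. For (ii), the $\chi^2$ divergence of the observed law under $P_1$ from that under $P_0$ is at most $81\Delta^2E\psi^2/\eta$. The Kullback–Leibler divergence for $N$ subjects is therefore at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. The two events on which an estimator is at distance less than $\Delta/2$ from the respective effects are disjoint. So the two error probabilities sum to at least $3/4$. $\square$

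## S.2: Proof of Theorem 1

The design $\mathcal M_A$ has $a$ proportional to $1_A-\nu(A)$. The upper bounds follow from (2) and Lemma 1.

If $h_\gamma=0$, an independent binary $U$ attains the lower bound. Otherwise $g=p-\bar p$ satisfies (3) with $\rho=h_\gamma$. Let $U$ be a fair coin independent of the pair $Z_\pm$ from Lemma 2. Set $Z=Z_+$ if $U=1$ and $Z=Z_-$ otherwise, and let $V$ be the midpoint of $Z_\pm$. Then $Z\sim\nu$ and
$$
E[U\mid Z]=\tfrac12+\tfrac\theta2\{p(Z)-\bar p\}.
$$
Draw $D$ with probability $p(Z)$ and take $\delta=1$. Since $Ea=0$, formula (2) gives $\operatorname{AOB}(a)=\theta/2=h_\gamma/\{4(1+h_\gamma)\}$ for every design.

For (b), suppose $h_\gamma=0$. By Lemma 1, the observable ratio $\operatorname{Cov}(1_A(Z),R)/c(A)$ tends to $\beta$ along a minimizing sequence of sets. If $h_\gamma>0$, apply Lemma 3(i) with $\rho=\min(h_\gamma,1)$. $\square$

## S.3: Proof of Theorem 2

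*A given design.* Let $\omega$ be the modulus of continuity of $a'$. Since $V$ is independent of $U$ and $E|U-EU|\le1/2$,
$$
\begin{aligned}
|E[a(Z)U]|&=\big|E[(U-EU)\{a(Z)-a(V)\}]\big|\\
&\le\frac\gamma2\,E|U-EU|\,\{E|a'(V)|+\omega(\gamma)\}\le\frac\gamma4\{E|a'(Z)|+2\omega(\gamma)\}.
\end{aligned}
$$

For the reverse inequality, let $\zeta$ be continuously differentiable, with compact support in $\{f>0\}$ and $|\zeta|\le\lambda f$ for some $\lambda<1$. For small $\gamma$, the functions $F_\pm=F\mp\gamma\zeta/2$ are distribution functions. Since $f$ is uniformly continuous and bounded away from zero on the support of $\zeta$, for small $\gamma$ we also have
$$
F(t+\gamma)-F(t)\ge\gamma\max\{|\zeta(t)|,|\zeta(t+\gamma)|\}\quad\text{for all }t.
$$
Hence $F_\pm(t)\le F_\mp(t+\gamma)$, and the two laws can be coupled within $\gamma$. The binary construction of S.2 then gives $E[a(Z)U]=(\gamma/4)\int a'\zeta$. The supremum of $\int a'\zeta$ over such $\zeta$ is $\int|a'|f$, which proves the first limit.

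*All designs.* Let $h=\inf_t f(t)/|c(t)|$. Choose a centered $a$ whose derivative is a continuous probability density concentrated near a point $t$ with $c(t)\neq0$. Then $E|a'|=\int a'f$ and $\iota(a)=\int a'c$. Letting the density concentrate and minimizing over $t$ gives $\limsup B_\gamma/\gamma\le h/4$.

For the lower bound, assume $h>0$. Write $b=F(t+\gamma)-F(t)$ and $\bar c=\max\{|c(t)|,|c(t+\gamma)|\}$. Because $|c'|\le f$ almost everywhere,
$$
b\ge h\int_t^{t+\gamma}|c(x)|\,dx\ge\gamma h(\bar c-b).
$$
So $g=p-\bar p$ satisfies (3) on half-lines with $\rho=\gamma h/(1+\gamma h)$. The construction of S.2 gives $B_\gamma\ge\rho/\{4(1+\rho)\}$, which is asymptotic to $\gamma h/4$. $\square$

## S.4: Proof of Theorem 3

Below, all $O_P$ bounds are uniform over populations, designs and sample sizes.

**Part (a).** Put $Y=\delta U+\varepsilon$, so that $E[(Y-EY)^2\mid Z]\le2$. By Chebyshev's inequality, the sample covariances of $w(Z)$ with $Y$ and with $D$ differ from their population values by $O_P(\operatorname{sd}(w)/\sqrt N)$. Lemma 1 gives $|\operatorname{Cov}(w(Z),Y)|\le\sum_jw_j\Phi(A_j)$. Dividing by $\operatorname{Cov}(w(Z),D)$,
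$$
\hat\beta-\beta=\frac{O_P(\rho(w))}{1+O_P(\rho(w))}.
$$

For $\mathcal M_A$, put $v=\nu(A)\{1-\nu(A)\}$. Since $|c(A)|\le v$, we have $Nv\ge\rho(1_A)^{-2}$. There are at least $Nv/2$ pairs, except with probability $8/(Nv)$. Given group membership, the two arms are independent samples from the two conditional laws. So $v$ times the mean pair difference of $Y$, or of $D$, equals its covariance with $1_A(Z)$ plus $O_P(\sqrt{v/N})$. The same expansion follows.

**Part (b).** Assume $\eta>0$. We treat two cases together:

- Case 1: $\rho=\rho_N^*$ and $\ell=1$.
- Case 2: $\rho=\rho_N$ and $\ell=\log(e+N\rho^2)$.

Put $s=1/(N\rho^2)$ and
$$
\Psi=\{\psi:\ |\psi|\le1,\ E\psi=0,\ E\psi^2\le2s\ell\},\qquad L_A(\psi)=c(A)-\int_A\psi\,d\nu-\frac{\Phi(A)}\rho .
$$
It suffices to find $\psi\in\Psi$ with $L_A(\psi)\le0$ for all closed $A$. Lemma 3(ii) then applies with $\Delta=\eta\rho/(36\sqrt\ell)$, because $81N\Delta^2\cdot2s\ell/\eta=\eta/8$.

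*Step 1: a chain of sets.* Let $\emptyset=A_0\subset A_1\subset\dots\subset A_{J+1}=\mathbb R^d$ be closed. Put $x_j=\nu(A_j)$ and $y_j=c(A_j)-\Phi(A_j)/\rho$. Let $G$ be the least concave majorant on $[0,1]$ of the points $(x_j,y_j)$. We have $y_0=y_{J+1}=0$ and $y_j\le x_j\wedge(1-x_j)$. Hence $0\le G(x)\le x\wedge(1-x)$ and $|G'|\le1$.

On $A_j\setminus A_{j-1}$, let $\psi$ be the slope of $G$ on $[x_{j-1},x_j]$, ignoring null sets. Then $|\psi|\le1$, $E\psi=0$ and $E\psi^2=\int G'^2$. Also $\int_{A_j}\psi\,d\nu=G(x_j)\ge y_j$, so $L_{A_j}(\psi)\le0$ for every $j$.

It remains to bound $E\psi^2$. At each kink of $G$, choose an index $j$ at that point with $G(x_j)=y_j$, and let $w_j>0$ be the drop in slope. Almost everywhere, $\psi$ differs by a constant from the nested weight $w=\sum w_j1_{A_j}$, where the sum runs over these indices. Consequently
$$
E\psi^2=\sum w_j\int_{A_j}\psi\,d\nu=\sum w_jy_j .
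$$

In Case 1, the definition of $\rho_N^*$ bounds the right side by $\operatorname{sd}(w)/(\rho\sqrt N)=\sqrt{sE\psi^2}$. Hence $E\psi^2\le s$.

In Case 2, the definition of $\rho_N$ gives $y_j\le G_0(x_j)$, where $G_0(x)=\min\{\bar x,\sqrt{s\bar x}\}$ and $\bar x=x\wedge(1-x)$. Thus $E\psi^2\le\sum w_jG_0(x_j)=\int G'G_0'$. By the Cauchy–Schwarz inequality,
$$
E\psi^2\le\int_0^1G_0'^2\le2s+\frac s2\log^+\frac1{2s}\le2s\ell .
$$
In both cases $\psi\in\Psi$.

*Step 2: a mixture of sets.* Let $H_1,\dots,H_n$ be arbitrary closed sets, with probability weights $\lambda_i$. Put $u=\sum_i\lambda_i1_{H_i}$. The level sets $\{u\ge y\}$, $0<y\le1$, form a finite chain of closed sets. For every $z$,
$$
\int_0^1 1\big\{z\in\{u\ge y\}^\gamma\big\}\,dy=\max_{\|z'-z\|\le\gamma}u(z')\le\sum_i\lambda_i1_{H_i^\gamma}(z).
$$
Subtracting $u(z)$ and integrating over $\nu$ gives $\int_0^1\Phi(\{u\ge y\})\,dy\le\sum_i\lambda_i\Phi(H_i)$. The other terms of $L_A$ are linear in $1_A$. So the function $\psi$ that Step 1 provides for this chain satisfies
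$$
\sum_i\lambda_iL_{H_i}(\psi)\le\int_0^1L_{\{u\ge y\}}(\psi)\,dy\le0 .
$$

*Step 3: all sets.* The set $\Psi$ is convex and weakly compact in $L^2(\nu)$, and each $L_A$ is affine and weakly continuous. By the minimax theorem and Step 2,
$$
\min_{\psi\in\Psi}\max_iL_{H_i}(\psi)=\max_\lambda\min_{\psi\in\Psi}\sum_i\lambda_iL_{H_i}(\psi)\le0 .
$$
The weakly closed sets $\{\psi\in\Psi:L_A(\psi)\le0\}$ thus have the finite intersection property. By compactness they have a common point. $\square$

## S.5: Proof of Theorem 4

Write $r=r_N$, and let $\hat r$ be the least score.

**Upper bound.** We may assume that $r\le1/4$ and that $p$ is nondecreasing.

*Step 1: the score.* Choose $t$ at which both terms in the definition of $r_N$ are at most $2r$. Then $b(t)\le4r\,m(t)$ and $Nm(t)\ge1/(4r^2)$. The smaller of the groups $\{Z\le t\}$ and $\{Z>t+\gamma\}$ has size $k\le N/2$. By Chebyshev's inequality, $k\ge Nm(t)/2$ except with probability $32r^2$. For this group, $K-k$ is at most the number of doses in $(t,t+\gamma]$, whose mean is $Nb(t)$. Markov's inequality gives
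$$
P(\hat r>8\lambda r)\le32r^2+1/\lambda\qquad(\lambda\ge1). \tag{4}
$$

*Step 2: the numerator.* Fix $x>0$ and work on the event $\hat r\le x$. The selected group has $K\ge k\ge x^{-2}$ and $1-k/K\le x$. Suppose it consists of the largest doses; the other case is symmetric.

Order the subjects by decreasing $V$, breaking ties by index. In this order the confounders are still i.i.d., since they are independent of the $V$'s. Their running means $\bar U_j$ form a reverse martingale, so Doob's inequality gives
$$
E\max_{j\ge x^{-2}}(\bar U_j-EU)^2\le x^2 .
$$

Let $z$ be the smallest selected dose. Each selected subject has $V\ge z-\gamma/2$, and each subject with $V\ge z-\gamma/2$ has $Z\ge z-\gamma$. The selected subjects therefore lie among the first $K$ in the ordering. Their mean of $U$ is within $1-k/K$ of $\bar U_K$, and so equals $EU+O_P(x)$.

The full-sample mean of $U$ is also $EU+O_P(x)$. As $k\le N/2$, so is the mean of the unselected subjects, and so is the mean of the $k$ partners sampled from them. The errors $\varepsilon$ are independent of the matching. Thus the mean pair difference of $R-\beta D$ is $O_P(x)$.

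*Step 3: the denominator.* Given the doses, the treatments are independent with means $p_n=p(Z_n)$. The mean pair difference of $D$ therefore equals the selected-minus-unselected mean of $p_n$, plus $O_P(x)$. Since $k\le N/2$, that difference of means is at least the mean of the upper half of the $p_n$ minus their overall mean. With $p_{\rm med}$ their median, the latter equals
$$
\frac1N\sum_n|p_n-p_{\rm med}|\ \ge\ \frac1{2N^2}\sum_{n,n'}|p_n-p_{n'}|=\frac{\iota_0}2+O_P(N^{-1/2}).
$$
The denominator thus has absolute value at least $\iota_0/2-O_P(x)$. Taking $x=8\lambda r$ with $\lambda$ large and using (4) proves the upper bound.

**Lower bound.** Assume $\eta>0$. Put $s=1/(Nr^2)$ and $S=\{z:s<F(z)<1-s\}$. Let $p_S=E[p(Z)\mid Z\in S]$, or $p_S=\bar p$ if $S$ is empty. Define
$$
g=(p-p_S)1_S,\qquad\psi=p-\bar p-g .
$$
The function $\psi$ equals $p_S-\bar p$ on $S$ and $p-\bar p$ elsewhere. Hence $|\psi|\le1$, $E\psi=0$, and
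$$
E\psi^2\le E(\psi-p_S+\bar p)^2\le\nu(S^c)\le2s.
$$

Let $A$ be $(-\infty,t]$ or $[t+\gamma,\infty)$, so that $\Phi(A)=b(t)$. One of $A$ and its complement has probability at most $m(t)+b(t)$. Since $|g|\le1_S$ and $Eg=0$,
$$
\Big|\int_Ag\,d\nu\Big|\le\{m(t)+b(t)-s\}_+ .
$$
If $m(t)\le s$, this is at most $b(t)$. If $m(t)>s$, then $\{Nm(t)\}^{-1/2}<r$, and the definition of $r_N$ forces $b(t)\ge r\{m(t)+b(t)\}$. In either case (3) holds with $\rho=r$. Apply Lemma 3(ii) with $\Delta=\eta r/36$. $\square$

## S.6: Proof of Theorem 5 and details for Table 1

As $N\to\infty$, $r_N$ decreases to
$$
r_\infty(\gamma)=1\wedge\inf_{t:\,m(t)>0}\frac{b(t)}{b(t)+m(t)}.
$$
If $r_\infty(\gamma)=0$, Theorem 4 gives a consistent estimator, so $\beta$ is identified. If $r_\infty(\gamma)>0$, then $g=p-\bar p$ satisfies (3) on half-lines with $\rho=r_\infty(\gamma)$. Lemma 3(i) then shows that $\beta$ is not identified.

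Let $t_0$ be a median. Suppose $r_\infty(\gamma)>0$. For $t\ge t_0$ we have
$$
P(Z>t+\gamma)\le\{1-r_\infty(\gamma)\}P(Z>t).
$$
Summing a geometric series bounds the mean residual life by $\gamma/r_\infty(\gamma)$. The same applies to $-Z$.

Conversely, suppose both mean residual lives are at most $L$, and take $\gamma=4L$. If $t+2L\ge t_0$, Markov's inequality gives $P(Z>t+4L)\le P(Z>t+2L)/2$. Otherwise it gives $F(t)\le F(t+2L)/2$. In both cases $b(t)\ge m(t)$, so $r_\infty(4L)\ge1/2$. This proves the equivalence.

Now suppose the mean residual life is unbounded. By (4), the least score tends to zero in probability for each fixed window $j$. The chosen window therefore tends to infinity in probability, and its score tends to zero. Steps 2 and 3 of S.5 require only that the window be chosen from the doses and be at least the true $\gamma$. They give consistency.

For the first three rows of Table 1, $b(t)$ is bounded away from zero on bounded sets of $t$ with $m(t)>0$. As $t\to\infty$, we have $m(t)=P(Z>t+\gamma)$, and $b/(b+m)$ is asymptotic to $\gamma$ times the hazard. The hazards have orders $1/t$, $(\log t)/t$ and $t^{\kappa-1}$. Balancing them against $\{Nm(t)\}^{-1/2}$ gives, respectively,
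$$
t\asymp N^{1/(\kappa+2)},\qquad \log t\sim\sqrt{2\log N},\qquad t\asymp(\log N)^{1/\kappa},
$$
and hence the stated rates.

A log-concave density has a nondecreasing hazard and a nonincreasing reversed hazard. So $f\ge2f(t_0)\min(F,1-F)$, which gives $b(t)\ge2\gamma f(t_0)m(t)$. Therefore $r_\infty(\gamma)>0$ for every $\gamma>0$. $\square$
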